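# Distribution-Free Uncertainty Quantification for Convex Neural Networks Through the Bootstrap with a Randomized Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Barut and Jin proposed to measure the uncertainty of a convexified convolutional neural network (CCNN) by the bootstrap. Their consistency theorem treats a fixed distribution, finitely many features and a smoothed nuclear norm, and it gives no rate. We prove a finite-sample theorem that makes no assumption on the distribution. It covers the exact nuclear norm and all bounded features, including infinite-dimensional kernels. The only change to the procedure is one small random perturbation of the penalty, drawn before training. For a perturbation of fixed size, the ordinary bootstrap estimates the law of each normalized prediction with expected Lévy error $O(n^{-1/2}\log^2 n)$, uniformly over distributions and feature maps. No method improves this rate by more than the logarithmic factor. Without the perturbation, we determine exactly when the bootstrap is consistent in identifiable models with noisy labels. The criterion shows that the earlier theorem needs an additional hypothesis.

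## 1 Introduction

A classifier used for costly decisions should report how much its output depends on the particular training sample. The bootstrap has served this purpose for neural networks since Paass (1993) and Tibshirani (1996). To give it a theoretical basis, Du, Barut and Jin (2021) applied it to the CCNN of Zhang, Liang and Wainwright (2017). Their Theorem 1 asserts that the bootstrap law of a prediction approaches its sampling law in Kolmogorov distance.

Three difficulties stand between that statement and a guarantee one can use. First, nonlinear CCNNs have infinitely many kernel features. Du et al. suggest handling them with a secondary dataset and $o(n)$ features. Second, the penalty is not twice differentiable, even after smoothing, and the bootstrap can fail where its second derivative jumps. Third, the risk may be almost flat in some directions. Both the flatness and the distance to a jump depend on the unknown distribution, so a user cannot check conditions on them.

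We address these difficulties by giving the patch positions a random weight matrix close to the identity. There are three contributions.

- We bound the bootstrap error by $C(\lambda,\mu)P^c\varepsilon^{-2}n^{-1/2}\log^2n$ for every distribution and every bounded feature map (Theorem 1). Here $P$ is the number of patches, $\varepsilon$ is the size of the perturbation, $\lambda,\mu$ are the penalty parameters, and $c$ is an absolute constant. No identifiability, eigenvalue or strict complementarity condition is needed.
- For a deterministic penalty, including the original one, we give a finite-sample bound and simultaneous confidence bands (Theorem 2). We also give a necessary and sufficient condition for consistency (Theorem 3).
- We prove a lower bound for every estimator of the sampling law (Theorem 4). The rate in $n$ is optimal up to logarithms, and uniform consistency is impossible without the perturbation.

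Section 2 reviews earlier work. Sections 3 and 4 describe the model and the procedure. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Work

One line of work studies the bootstrap for regularized estimators. Du et al. build on the M-estimation theory of Chatterjee and Bose (2005). For kernel machines with a squared Hilbert norm penalty, Christmann and Hable (2013) prove consistency at each fixed distribution. Singh and Vijaykumar (2023) give finite-sample bands for kernel ridge regression. These kernel objectives are smooth and strongly convex. For the nuclear norm, Bach (2008) derives limit laws, and Choudhury, Das and Chatterjee (2026) prove consistency of a thresholded perturbation bootstrap. These two papers treat finite-dimensional linear regression with a vanishing penalty and target the true coefficient. We keep the fixed penalty and the target of Du et al.

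A second line concerns failure of the bootstrap. Dümbgen (1993) and Fang and Santos (2019) trace it to nonlinear directional derivatives, and Theorem 3 follows their approach. Putter and van Zwet (1996) and Beran (1997) show in other settings that the set of failures is small. Leeb and Pötscher (2006) show that laws of shrinkage estimators cannot be estimated uniformly, and Theorem 4 adapts their two-point argument.

A third line uses random perturbations. The closest precedent for our procedure is Cho and Russell (2024), who bootstrap the values of randomly perturbed linear programs and obtain uniform asymptotic coverage. Generic nondegeneracy is classical in optimization (Alizadeh, Haeberly and Overton 1997; Drusvyatskiy, Ioffe and Lewis 2016), and averaging a condition number over perturbations is the idea of smoothed analysis (Spielman and Teng 2004). We also borrow the matrix parametrization of the nuclear norm (Argyriou, Evgeniou and Pontil 2008), the curvature term of the semidefinite cone (Sun 2006), and integration by parts as a stability argument (Abernethy et al. 2014). We know of no earlier distribution-free finite-sample rate for the bootstrap of a nuclear norm estimator.

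## 3 Convex Convolutional Neural Networks

An input $x$ has $P$ patches, each mapped to a separable Hilbert space $\mathbb H$. Collect the features in a measurable map $Z(x)\in\mathcal A=\mathbb H^P$. We view elements of $\mathcal A$ as matrices with $P$ columns. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Our only standing assumption is
$$\|Z(x)\|\le1 .$$
The rescaled patches themselves give the linear CCNN. For a kernel bounded by one, the $j$th column is $P^{-1/2}k(z_j(x),\cdot)$, where $z_j(x)$ is the $j$th patch.

The score of $A\in\mathcal A$ at $x$ is $\langle A,Z(x)\rangle$. Labels lie in $\{0,1\}$, the loss is $\ell(t,y)=\log(1+e^t)-yt$, and $p(t)=1/(1+e^{-t})$. For a distribution $Q$ let $R_Q(A)=\mathbb E_Q\,\ell(\langle A,Z(X)\rangle,Y)$.

Fix $\lambda>0$ and $\mu\ge0$. For a symmetric $P\times P$ matrix $S$ with $I/2\prec S\prec2I$, consider
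$$\min_{A\in\mathcal A}\ R_Q(A)+\lambda\|A\|_{S,\mu},\qquad \|A\|_{S,\mu}=\sup_{G^\top G\preceq S}\Big\{\langle A,G\rangle-\frac\mu2\|G\|^2\Big\}.\tag{1}$$
For $S=I$ and $\mu>0$ this is the problem of Du et al. For $\mu=0$ the penalty is the exact nuclear norm $\|AS^{1/2}\|_*$. Let $f_Q$ be the score of a minimizer, with any measurable choice in case of ties.

Put $T=\lambda^2S$ and $\nu=\mu/\lambda$. Write $M=M_+-M_-$ for the decomposition of a symmetric matrix into positive and negative parts.

**Lemma 1.** *Problem (1) has a minimizer. A matrix $A$ is a minimizer if and only if, with $W=-\nabla R_Q(A)$, some symmetric $M$ satisfies*
$$A=WD,\qquad D=\nu I+M_+,\qquad W^\top W+M_-=T.\tag{2}$$
*In that case*
$$M_+=T^{-1}W^\top(A-\nu W),\qquad \|W\|\le2,\qquad \operatorname{tr}M_+\le2/\lambda^2.\tag{3}$$

For empirical $Q$, the columns of $A=WD$ lie in the span of the training features. One factorization of the training kernel matrix therefore represents the fit and all bootstrap refits exactly. No secondary dataset is needed.

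## 4 Bootstrapping with CCNN

### 4.1 Bootstrap CCNN

Let $U$ be a random symmetric matrix, independent of the data. Its entries $U_{ij}$, $i\le j$, are independent with density proportional to $(1-P^2t^2)_+^3$. In particular $\|U\|\le1$.

> **Algorithm 1 (CCNN bootstrap with a randomized penalty).**
> **Input:** $n$ observations, a test input $x$, a size $\varepsilon\le1/3$, a level $\alpha\in(0,1)$ and a margin $\rho\in(0,1]$.
> 1. Draw $U$ once and set $S=I+\varepsilon U$.
> 2. Solve (1) for the empirical distribution $\mathbb P_n$.
> 3. Repeatedly draw $n$ observations with replacement and solve (1) for their empirical distribution $\mathbb P_n^B$, with the same $S$. Warm starts are allowed.
> 4. Let $l$ and $u$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of the refitted scores at $x$.
>
> **Output:** $[\,l-\rho/\sqrt n,\ u+\rho/\sqrt n\,]$.

Applying $p$ to the endpoints gives an interval for the predicted probability. As in Du et al., we analyze exact minimizers and the ideal bootstrap distribution.

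The target is $f_{\mathbb P}(x)$, the population fit for the weight $S$ that was drawn. Rescaling $G$ in (1) gives
$$\sqrt{1-\varepsilon}\,\|A\|_{I,\mu}\le\|A\|_{S,\mu}\le\sqrt{1+\varepsilon}\,\|A\|_{I,\mu}.$$
Hence this target minimizes the original population objective up to a factor $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$.

### 4.2 Transfer Learning

The map $Z$ may be the normalized output of a network trained on independent data. The bounds of Theorem 1 are uniform over $Z$, so they still hold after averaging over that training. We make no claim about networks pre-trained on the sample being bootstrapped.

## 5 Theoretical Results

Let the observations be i.i.d. from $\mathbb P$, and let $n\ge3$. Given $S$, define
$$F_n(z;x)=\Pr\big[\sqrt n\,(f_{\mathbb P_n}(x)-f_{\mathbb P}(x))\le z\big],\qquad F_{Bn}(z;x)=\Pr{}_{\!B}\big[\sqrt n\,(f_{\mathbb P_n^B}(x)-f_{\mathbb P_n}(x))\le z\big],$$
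where $\Pr_B$ is conditional on the data. The quantity studied by Du et al. equals $\sup_z|F_{Bn}-F_n|$. We also use the Lévy distance $d_L(F,F')$, the least $\eta$ with $F(z-\eta)-\eta\le F'(z)\le F(z+\eta)+\eta$ for all $z$. It is at most the Kolmogorov distance, and it remains useful when the variance is zero.

The symbol $\Lambda$ denotes a number $C(\lambda,\mu)P^c$ with $c$ absolute, whose value may change between occurrences. It does not depend on $\mathbb H,Z,\mathbb P,x,S,n$ or $\varepsilon$. We write $a\lesssim b$ for $a\le\Lambda b$. The number $\sigma(x)$ is the limiting standard deviation from Theorem 2.

**Theorem 1.** *Let $S=I+\varepsilon U$ with $0<\varepsilon\le1/3$, and put*
$$\eta_n=\frac{\Lambda\log^2n}{\varepsilon^2\sqrt n}.$$
*For every feature map, every distribution $\mathbb P$ and every $x$, the following hold, with expectations and probabilities taken over $S$ and the data.*

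1. *$\mathbb E\,d_L(F_{Bn},F_n)\le\eta_n$.*
2. *$\mathbb E\big[\mathbf 1\{\sigma(x)\ge\sigma_0\}\sup_z|F_{Bn}-F_n|\big]\le\eta_n/\sigma_0$ for every $\sigma_0\in(0,1]$.*
3. *The interval of Algorithm 1 contains $f_{\mathbb P}(x)$ with probability at least $1-\alpha-\eta_n/\rho$.*

*If $\mathbb E\langle G,Z(X)\rangle^2\ge h\|G\|^2$ for some $h>0$ and all $G$, then $\varepsilon^2$ can be replaced by $h\varepsilon$ in $\eta_n$.*

The proof is in Appendix C. It rests on a bound for fixed $S$ in terms of two condition numbers, which we now define.

Let $(A,W,M)$ solve (2) for $\mathbb P$. Put $H=\nabla^2R_{\mathbb P}(A)$ and $\mathcal DG=GD$. For symmetric $E,E'$ define
$$V_E=(I+\mathcal DH)^{-1}(WE),\qquad \langle E,KE'\rangle=2\langle V_E,H(WE')\rangle .$$
Appendix A shows that $K$ is self-adjoint and positive semidefinite. Let $m_1,\dots,m_P$ be the eigenvalues of $M$, and set
$$\gamma=\min\{1,|m_1|,\dots,|m_P|\}.$$
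Suppose $\gamma>0$. Work in an eigenbasis of $M$, and use subscripts $+$ and $-$ for the blocks of positive and negative eigenvalues. On $\mathcal T=\{E:E_{--}=0\}$ define the quadratic form
$$q(E)=\langle E,KE\rangle+2\sum_{m_i>0>m_j}\frac{|m_j|}{m_i}E_{ij}^2 .$$
Let $\kappa\in[1,\infty]$ be the least number with $\|E\|^2\le\kappa\,q(E)$ on $\mathcal T$. Thus $\gamma$ measures the distance to a kink and $\kappa$ measures flatness. Call $S$ *regular* if $\gamma>0$ and $\kappa<\infty$.

**Theorem 2.** *Let $S$ be regular, and put*
$$\Delta=\min\Big\{1,\ \frac{\Lambda\kappa\log n}{\gamma\sqrt n}\Big\}.$$
*Then the population minimizer is unique. For each $x$ there is $\sigma(x)\ge0$, independent of $n$, such that the law $\Phi_x=N(0,\sigma(x)^2)$ satisfies*
$$d_L(F_n,\Phi_x)\le\Delta,\qquad \Pr[d_L(F_{Bn},\Phi_x)>\Delta]\le\Delta .$$
*Moreover, let $\mathcal X_0$ be any set of inputs on which $\sigma$ is not identically zero. If $c_n$ is the bootstrap $(1-\alpha)$-quantile of $\sup_{\mathcal X_0}|f_{\mathbb P_n^B}-f_{\mathbb P_n}|$, then*
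$$\Pr\Big[\sup_{\mathcal X_0}|f_{\mathbb P_n}-f_{\mathbb P}|\le c_n\Big]\to1-\alpha .$$

The proof is in Appendix B. The bound is linear in $\kappa$, which is essential for the rate in Theorem 1. The next result shows that $\gamma>0$ is exactly the condition needed in identifiable models.

**Theorem 3.** *Fix $S$. Assume that $\langle G,Z(X)\rangle=0$ almost surely only for $G=0$, and that $0<\Pr(Y=1\mid X)<1$ almost surely. Then the population minimizer is unique, and the following hold.*

1. *If $\gamma>0$, then $S$ is regular, and $\sigma(x)>0$ whenever $Z(x)D\ne0$.*
2. *If $\gamma=0$, then $\liminf_n\mathbb E\,d_L(F_{Bn},F_n)>0$ for a set of inputs $x$ of positive probability.*

The proof is in Appendix D. For $S=I$, equation (2) gives $A^\top A=D(\lambda^2I-M_-)D$, which makes the criterion explicit.

- If $\mu>0$, then $\gamma=0$ exactly when $\mu$ is a singular value of $A$. Here $D$ is invertible, and inputs with $Z(x)=0$ are trivial. So, under the hypotheses of Theorem 3, *the conclusion of Du et al. holds for all $x$ if and only if $\mu$ is not a singular value of $A$*. When it holds, the error at each $x$ is $O_P(n^{-1/2}\log n)$.
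- If $\mu=0$, then $\gamma=0$ exactly when the multiplicity of $\lambda$ as a singular value of $\nabla R_{\mathbb P}(A)$ exceeds the rank of $A$.

**Theorem 4.** *Let $P=1$, $\mathbb H=\mathbb R$, $Z\equiv1$ and $p(\mu)+\lambda<1$. There are $c_0>0$ and $n_0$, depending only on $\lambda,\mu$, such that for $n\ge n_0$ and $0\le\varepsilon\le1/3$, every estimator $\widetilde F$ based on the data and on $S=I+\varepsilon U$ satisfies*
$$\sup_{\mathbb P}\mathbb E\,d_L(\widetilde F,F_n)\ge c_0\min\Big\{1,\frac1{\varepsilon\sqrt n}\Big\}.$$

The proof is in Appendix E. For fixed $\varepsilon$, Theorem 1 is therefore minimax optimal up to $\log^2n$. This model has $h=1$, so the last assertion of Theorem 1 is also optimal in $\varepsilon$ up to that factor.

We add two remarks. The perturbation may vanish: $\varepsilon=n^{-1/5}$ still gives $\eta_n\to0$. On the other hand, $\lambda$ and $\mu$ are fixed, and our constant $C(\lambda,\mu)$ grows exponentially as $\lambda\to0$. The intervals concern the regularized population fit and do not account for its bias.

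## 6 Examples

We report no numerical experiments. The following examples can be computed exactly.

### 6.1 Failure with the Smoothed Norm

Take $P=1$, $Z\equiv1$, $S=1$, $\mu>0$ and $\Pr(Y=1)=p(\mu)+\lambda<1$. The population minimizer is $A=\mu$, so Theorem 3 shows that the bootstrap is inconsistent. Theorem 1 of Du et al. therefore does not hold without a further hypothesis. The smoothed norm is differentiable, but the solution map has a kink.

### 6.2 Failure on an Interval of Penalties

Let $X_1,\dots,X_4$ be independent uniform signs. Take $\mu=0$, $S=I$ and
$$Z(X)=\frac13\begin{pmatrix}X_1&X_2\\X_3&X_1+X_4\end{pmatrix},\qquad \Pr(Y=1\mid X)=\frac12+\frac{X_1}4 .$$
At $A=\operatorname{diag}(a,0)$ we have $W=\frac13\big(\frac34-p(a/3)\big)I$. For each $\lambda\in(0,1/12)$, some $a>0$ gives $W=\lambda I$. Then (2) holds with the singular matrix $M=A/\lambda$. By Theorem 3 the bootstrap fails for all these $\lambda$, so randomizing the scalar $\lambda$ alone would not suffice.

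### 6.3 The Gaussian Kernel

Suppose the patches are distinct windows of equal size, and the law of the image has a nonzero absolutely continuous part. Then the identifiability hypothesis of Theorem 3 holds for the Gaussian kernel.

Indeed, functions in this kernel space are real analytic and vanish at infinity. If $\sum_jG_j(z_j(X))=0$ almost surely, the sum vanishes identically. Sending every pixel outside window $j$ to infinity gives $G_j=0$.

## 7 Conclusion

One random perturbation of the penalty makes the ordinary bootstrap of a CCNN accurate for all distributions and bounded feature maps, at a rate that is optimal up to logarithms. For the unperturbed identifiable model, a single spectral condition decides consistency. Two questions remain open: whether $\varepsilon^{-2}$ can be improved to $\varepsilon^{-1}$ in general, and whether the constants can be made polynomial in $1/\lambda$.

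## References

- Abernethy, J., Lee, C., Sinha, A., Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.
- Alizadeh, F., Haeberly, J.-P., Overton, M. (1997). Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77.
- Argyriou, A., Evgeniou, T., Pontil, M. (2008). Convex multi-task feature learning. *Mach. Learn.* 73.
- Bach, F. (2008). Consistency of trace norm minimization. *JMLR* 9.
- Ball, J. (1977). Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.* 63.
- Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Chatterjee, S., Bose, A. (2005). Generalized bootstrap for estimating equations. *Ann. Statist.* 33.
- Cho, J., Russell, T. (2024). Simple inference on functionals of set-identified parameters defined by linear moments. *J. Bus. Econom. Statist.*; arXiv:1810.03180.
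- Choudhury, M., Das, D., Chatterjee, A. (2026). Low rank matrix estimation and asymptotic theory of bootstrap. arXiv:2612.09850.
- Christmann, A., Hable, R. (2013). On the consistency of the bootstrap approach for support vector machines and related kernel based methods. arXiv:1301.6944.
- Drusvyatskiy, D., Ioffe, A., Lewis, A. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- Du, H., Barut, E., Jin, F. (2021). Uncertainty quantification in CNN through the bootstrap of convex neural networks. *AAAI*; arXiv:2604.11833.
- Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95.
- Fang, Z., Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86.
- Giné, E., Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18.
- Leeb, H., Pötscher, B. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory* 22.
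- Paass, G. (1993). Assessing and improving neural network predictions by the bootstrap algorithm. *NIPS*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Putter, H., van Zwet, W. (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* 24.
- Singh, R., Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578.
- Spielman, D., Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.
- Sun, D. (2006). The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. *Math. Oper. Res.* 31.
- Sun, D., Sun, J. (2002). Semismooth matrix-valued functions. *Math. Oper. Res.* 27.
- Tibshirani, R. (1996). A comparison of some error estimates for neural network models. *Neural Comput.* 8.
- Zaitsev, A. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74.
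- Zhang, Y., Liang, P., Wainwright, M. (2017). Convexified convolutional neural networks. *ICML*.

## Appendix A. Optimality Conditions

In this appendix $R_Q$ may include an extra term $\tau\|A\|^2/2$ with $0\le\tau\le1$. The extra term is used only in Appendix C. We have $|\ell'|,|\ell'''|\le1$ and $0<\ell''\le1/4$, so $0\preceq\nabla^2R_Q\preceq2I$.

**Proof of Lemma 1.** The objective is convex, continuous and coercive, so it has a minimizer. Also
$$\lambda\|A\|_{S,\mu}=\sup\{\langle A,W\rangle-\nu\|W\|^2/2:\ W^\top W\preceq T\},$$
and the subdifferential of this function is the set of maximizers. Thus $A$ is optimal exactly when $W=-\nabla R_Q(A)$ is a maximizer.

The constraint is convex, and $W=0$ is strictly feasible. So $W$ is a maximizer exactly when $A=W(\nu I+M_1)$ for a multiplier $M_1\succeq0$ orthogonal to the slack $M_2=T-W^\top W\succeq0$. Such pairs are precisely the positive and negative parts of $M=M_1-M_2$. This proves (2).

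Since $M_-M_+=0$, we have $W^\top(A-\nu W)=TM_+$. Comparing the objective with its value at zero gives $\langle T,M_+\rangle\le\lambda\|A\|_{S,\mu}\le\log2$, which bounds the trace. Finally, $\langle W,A\rangle\ge0$ implies $\tau\|A\|\le1$, so $\|W\|\le2$. ∎

All minimizers thus satisfy $\|A\|\le2\nu+4/\lambda^2$ and $\|M\|\lesssim1$. On the corresponding range of scores, $\ell''$ is bounded below by a positive number depending only on $\lambda,\mu$.

**The operator $K$.** The operators $\mathcal D$ and $H$ are positive semidefinite, and
$$(I+\mathcal DH)^{-1}=I-\mathcal D^{1/2}(I+\mathcal D^{1/2}H\mathcal D^{1/2})^{-1}\mathcal D^{1/2}H$$
has norm $\lesssim1$. Since $WE=(I+\mathcal DH)V_E$, we have $\langle E,KE'\rangle=2\langle V_E,(H+H\mathcal DH)V_{E'}\rangle$. So $K$ is self-adjoint, and
$$2\langle V_E,HV_E\rangle\le\langle E,KE\rangle\le2\langle WE,H(WE)\rangle\le16\|E\|^2.\tag{4}$$
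If $H\succeq hI$, this gives $\langle E,KE\rangle\gtrsim h\|WE\|^2$. If $H$ is only injective, then $\langle E,KE\rangle\ge c'\|WE\|^2$ for some $c'>0$, because the matrices $WE$ form a finite-dimensional space.

When $\gamma>0$ and $E\in\mathcal T$,
$$\tfrac12\lambda^2\|E\|^2\le\operatorname{tr}(ETE)=\|WE\|^2+\sum_{m_i>0>m_j}|m_j|E_{ij}^2\lesssim\|WE\|^2+q(E).$$
Consequently, when $\gamma>0$,
$$H\succeq hI\ \Rightarrow\ \kappa\lesssim1/h,\qquad H\text{ injective}\ \Rightarrow\ \kappa<\infty.\tag{5}$$

**Comparing two solutions.** Let $(A,W,M)$ solve (2) for $(\mathbb P,T)$, and let $(A',W',M')$ solve it for $(Q,T')$. Put
$$a=A'-A,\quad w=W'-W,\quad e=M'_+-M_+,\quad v=M_--M'_-,$$
$$g=\nabla R_Q(A)-\nabla R_{\mathbb P}(A),\qquad r=\nabla R_Q(A')-\nabla R_Q(A)-Ha .$$
Then $M'-M=e+v$, and subtraction gives
$$a=wD'+We=wD+We+we,\qquad w=-g-Ha-r,\qquad W^\top w+w^\top W+w^\top w=v+T'-T.\tag{6}$$
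Eliminating $w$ from the linear terms of the first two identities yields
$$a=V_e-(I+\mathcal DH)^{-1}\big(\mathcal D(g+r)-we\big).\tag{7}$$
Eliminating $a$ instead yields $(I+H\mathcal D)w=-g-r-H(We+we)$. Insert this in the third identity. For every symmetric $E$ we obtain
$$\langle E,\,Ke+v+T'-T\rangle=-2\langle V_E,\,g+r+H(we)\rangle+\langle E,w^\top w\rangle.\tag{8}$$
Finally, $2a=w(D+D')+(W+W')e$, so $2\langle w,a\rangle\ge\langle e,W'^\top W'-W^\top W\rangle$. Since $\langle e,v\rangle=\langle M'_+,M_-\rangle+\langle M_+,M'_-\rangle$, it follows that
$$2\langle w,a\rangle\ge\langle e,M_-\rangle+\langle e,T'-T\rangle,\qquad \langle e,M_-\rangle=\langle M'_+,M_-\rangle\ge0.\tag{9}$$

## Appendix B. Proof of Theorem 2

Here $T'=T$, $\tau=0$ and $S$ is regular. Define Hilbert norms on symmetric matrices and on $\mathcal A$ by
$$\|E\|_\kappa^2=\langle E,KE\rangle+\|E\|^2/\kappa,\qquad \|G\|_\diamond^2=\|G\|^2+\sum_k\langle V_{E_k},G\rangle^2 ,$$
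where $(E_k)$ is an orthonormal basis for $\|\cdot\|_\kappa$. It has at most $P^2$ elements. We have $|\langle V_E,G\rangle|\le\|E\|_\kappa\|G\|_\diamond$. From (4) and the lower bound on $\ell''$,
$$\|G\|_\diamond\lesssim\sqrt\kappa\,\|G\|,\qquad \|HG\|_\diamond\lesssim\|G\|,\qquad \mathbb E_{\mathbb P}\|Z\|_\diamond^2\lesssim1.\tag{10}$$
Call $Q$ *$\delta$-close* if
$$\|g\|_\diamond\le\delta,\qquad \|(\nabla^2R_Q(A)-H)G\|_\diamond\le\delta\|G\|\ \text{ for all }G,\qquad \mathbb E_Q\|Z\|_\diamond^2\le\mathbb E_{\mathbb P}\|Z\|_\diamond^2+2 .$$

Write $q(\cdot,\cdot)$ for the bilinear form of $q$. For $g\in\mathcal A$, let $e_1\in\mathcal T$ solve $q(E,e_1)=-2\langle V_E,g\rangle$ for all $E\in\mathcal T$. Define
$$\mathcal Lg=V_{e_1}-(I+\mathcal DH)^{-1}\mathcal Dg .$$
The map $\mathcal L$ is linear and has norm $\lesssim\kappa$.

**Lemma 2.** *There is a constant $\Lambda_1\lesssim1$ such that, if $Q$ is $\delta$-close and $\delta\kappa/\gamma\le1/\Lambda_1$, every minimizer for $Q$ satisfies*
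$$\|A'-A-\mathcal Lg\|\lesssim\kappa\delta^2/\gamma .$$

*Proof.* Take $\Lambda_1\ge2$, and put
$$s^2=\langle\nabla R_Q(A')-\nabla R_Q(A),a\rangle,\qquad \Theta=\langle e,Ke\rangle+\langle e,M_-\rangle,\qquad \zeta=\|e\|/\sqrt\kappa .$$

*Step 1: an energy bound.* The lower bound on $\ell''$ gives $\mathbb E_Q\langle a,Z\rangle^2\lesssim s^2$. Co-coercivity of $\nabla R_Q$ gives $\|w\|\lesssim s+\delta$. By (9),
$$s^2+\tfrac12\langle e,M_-\rangle\le-\langle g,a\rangle .$$
Write $a=wD'+V_e+\mathcal DHV_e$. By (4), $\|HV_e\|^2\lesssim\langle e,Ke\rangle$. Also $\|e\|_\kappa\le\sqrt\Theta+\zeta$. Hence
$$|\langle g,a\rangle|\lesssim\delta(\delta+s+\sqrt\Theta+\zeta).$$
Next, (4) and $We=a-wD'$ give
$$\langle e,Ke\rangle\lesssim\langle a,Ha\rangle+\|w\|^2\lesssim s^2+\delta^2+\delta\|a\|^2\lesssim s^2+\delta^2+\delta\kappa\zeta^2 .$$
Combining these bounds with Young's inequality,
$$s^2+\Theta\lesssim\delta^2+\delta\zeta+\delta\kappa\zeta^2.\tag{11}$$

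*Step 2: localization.* Let $t=\min\{1,\gamma/(2\|e\|)\}$. Since $\|e\|\lesssim1$, we have $t\gtrsim\gamma$. The matrix $M_++te$ is positive semidefinite. Its $++$ block is positive definite and at most $2M_{++}$. Taking the Schur complement,
$$te_{--}\succeq(te_{-+})(2M_{++})^{-1}(te_{+-}).$$
Pairing with $M_-$ gives
$$\sum_{m_i>0>m_j}\frac{|m_j|}{m_i}(te_{ij})^2\le2t\langle e,M_-\rangle .$$
As $e_{--}\succeq0$, we also have $\|te_{--}\|\le t\langle e,M_-\rangle/\gamma$. Together with $\|te\|\le\gamma/2$, this gives $\|te_{--}\|^2\le t\langle e,M_-\rangle$.

Let $e^\circ\in\mathcal T$ be $e$ with its $--$ block set to zero. The last bounds give $q(te^\circ)\lesssim t\Theta$. By the definition of $\kappa$, $t^2\|e\|^2\lesssim\kappa t\Theta$, that is, $t\zeta^2\lesssim\Theta$.

In (11) we have $\delta\kappa\zeta^2\lesssim(\delta\kappa/\gamma)\,t\zeta^2$, so this term can be absorbed when $\Lambda_1$ is large. We get $t\zeta^2\lesssim\delta^2+\delta\zeta$.

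Suppose $t<1$. Then $\zeta>t\zeta=\gamma/(2\sqrt\kappa)\ge\delta$, so $\gamma/\sqrt\kappa\lesssim\delta$. This is impossible for large $\Lambda_1$. Hence $t=1$ and $\zeta\lesssim\delta$. Equations (11) and (6) now give
$$s+\|w\|+\|v\|\lesssim\delta,\qquad \|a\|+\|e\|\lesssim\sqrt\kappa\,\delta,\qquad \|e\|,\|v\|\le\gamma/2.\tag{12}$$

*Step 3: the remainder of the loss.* By Taylor's formula and Cauchy–Schwarz,
$$\|r\|_\diamond\le\delta\|a\|+\mathbb E_Q\big[\langle a,Z\rangle^2\|Z\|_\diamond\big]\lesssim(\delta+s)\|a\|\lesssim\sqrt\kappa\,\delta^2 .$$
By (10), $\|H(we)\|_\diamond\lesssim\sqrt\kappa\,\delta^2$ as well. For $E\in\mathcal T$ we have $\|E\|_\kappa^2\le2q(E)$ and $\|E\|^2\le\kappa q(E)$. So (8) gives
$$\big|\langle E,Ke+v\rangle+2\langle V_E,g\rangle\big|\lesssim\sqrt\kappa\,\delta^2\,q(E)^{1/2}.\tag{13}$$

*Step 4: the remainder of the penalty.* The identity $M'_+M'_-=0$ reads $eM_--M_+v=ev$, and $\|ev\|\lesssim\sqrt\kappa\,\delta^2$. Its $--$ and $+-$ blocks give
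$$\|e_{--}\|\lesssim\frac{\sqrt\kappa\,\delta^2}\gamma,\qquad v_{ij}=\frac{|m_j|}{m_i}e_{ij}-\frac{(ev)_{ij}}{m_i}\quad(m_i>0>m_j).$$
By (12), $(M'_+)_{++}$ is positive definite. The rank of $M'_-$ is therefore at most the size of the $--$ block. That block of $M'_-$ is at least $(\gamma/2)I$, so its Schur complement vanishes. This gives $\|v_{++}\|\le2\|v\|^2/\gamma\lesssim\delta^2/\gamma$.

For $E\in\mathcal T$ we thus have
$$\langle E,Ke+v\rangle=q(E,e^\circ)+\langle E,K(e-e^\circ)\rangle+\langle E_{++},v_{++}\rangle-2\sum_{m_i>0>m_j}\frac{E_{ij}(ev)_{ij}}{m_i}.$$
Each of the last three terms is $\lesssim q(E)^{1/2}\sqrt\kappa\,\delta^2/\gamma$ in absolute value. For the last one, use $1/m_i\le\gamma^{-1}\sqrt{|m_j|/m_i}$.

Apply (13) with $E=e^\circ-e_1$. We obtain $q(e^\circ-e_1)^{1/2}\lesssim\sqrt\kappa\,\delta^2/\gamma$, and hence $\|e-e_1\|\lesssim\kappa\delta^2/\gamma$. Equation (7) completes the proof. ∎

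Taking $Q=\mathbb P$ and letting $\delta\to0$ proves uniqueness. For the other assertions, put $L=\log n$. We use three published results, in which $C$ is an absolute constant.

- **Bernstein's inequality** (Pinelis 1994). Suppose i.i.d. Hilbert-valued variables have norm at most $b$ and second moment at most $b_2$. With probability at least $1-2/n$, their average is within $C(\sqrt{b_2L/n}+bL/n)$ of its mean.
- **Gaussian approximation** (Zaitsev 1987). Let $\Sigma$ be a sum of independent centered real variables bounded by $b$, and let $N$ be centered normal with the same variance. For every Borel set $\mathcal B$ and $t>0$, $\Pr(\Sigma\in\mathcal B)\le\Pr(\operatorname{dist}(N,\mathcal B)\le t)+Ce^{-t/(Cb)}$. The same holds with $\Sigma$ and $N$ exchanged.
- **The bootstrap central limit theorem** (Giné and Zinn 1990). For bounded i.i.d. variables in a separable Hilbert space, the normalized bootstrap mean converges conditionally, in probability, to the Gaussian limit of the normalized sample mean.

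We may assume $\Delta<1$, with the constant in $\Delta$ as large as needed. Apply Bernstein's inequality to three variables:

- $\ell'Z$, in the norm $\|\cdot\|_\diamond$;
- $\ell''Z\otimes Z$, as a Hilbert–Schmidt operator from $\|\cdot\|$ to $\|\cdot\|_\diamond$;
- the scalar $\|Z\|_\diamond^2$.

By (10), the first two have $b\lesssim\sqrt\kappa$ and $b_2\lesssim1$. The third has $b,b_2\lesssim\kappa$. So, outside probability $C/n$, the measure $\mathbb P_n$ is $\delta$-close with $\delta\lesssim\sqrt{L/n}$. Repeating the argument conditionally on such a sample shows the same for $\mathbb P_n^B$, outside conditional probability $C/n$.

Put $\xi=\ell'(f_{\mathbb P}(X),Y)Z(X)-\nabla R_{\mathbb P}(A)$. Then $g=\mathbb E_Q\xi$, and Lemma 2 gives
$$\sqrt n\,(A_{\mathbb P_n}-A)=\mathcal L\sqrt n\,\mathbb P_n\xi+r_n,\qquad \sqrt n\,(A_{\mathbb P_n^B}-A_{\mathbb P_n})=\mathcal L\sqrt n\,(\mathbb P_n^B-\mathbb P_n)\xi+r_n^B.\tag{14}$$
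On the events above, $\|r_n\|+\|r_n^B\|\lesssim\kappa L/(\gamma\sqrt n)$.

Let $\psi=\langle Z(x),\mathcal L\xi\rangle$ and $\sigma(x)^2=\operatorname{Var}\psi$, so that $|\psi|\lesssim\kappa$. By Zaitsev's theorem, the two linear terms in (14), evaluated at $x$, are within Lévy distance $\Lambda\kappa L/\sqrt n$ of $N(0,\sigma^2)$ and $N(0,\hat\sigma^2)$ respectively. Here $\hat\sigma^2$ is the sample variance of $\psi$.

Bernstein's inequality for $\psi$ and $\psi^2$ gives
$$|\hat\sigma^2-\sigma^2|\lesssim\sigma\kappa\sqrt{L/n}+\kappa^2L/n$$
outside probability $C/n$. Hence $|\hat\sigma-\sigma|\lesssim\kappa\sqrt{L/n}$, and the two normal laws are within Lévy distance $\Lambda\kappa L/\sqrt n$. This proves both finite-sample bounds.

By (14) and the bootstrap central limit theorem, both normalized matrices converge in law to $\mathcal L\mathbb G$, where $\mathbb G$ is Gaussian with the covariance of $\xi$. The map $G\mapsto\sup_{\mathcal X_0}|\langle Z(x),G\rangle|$ is a continuous seminorm. Its distribution function under $\mathcal L\mathbb G$ is positive and log-concave on $(0,\infty)$, hence continuous there. It has no atom at zero because $\sigma(x)>0$ for some $x\in\mathcal X_0$. Convergence to this continuous law gives the stated coverage. ∎

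## Appendix C. Proof of Theorem 1

Separate tail bounds for $\kappa$ and $1/\gamma$ would not give the rate $n^{-1/2}$. The main step is the following joint estimate.

**Lemma 3.** *For $S=I+\varepsilon U$, the weight $S$ is almost surely regular, and for all $t>0$,*
$$\Pr(\gamma<t)\lesssim t/\varepsilon,\qquad \mathbb E\big[\kappa\,\mathbf 1\{\gamma<t\}\big]\lesssim t/\varepsilon^2 .$$

*Proof. Step 1: a matrix inequality.* Let $\Pi$ be diagonal with entries $\pi_a\in[0,1]$, and let $0\preceq K\preceq16I$. Suppose $J=K\Pi+I-\Pi$ has an inverse $\beta$. We claim that, for $a\ne b$,
$$\beta_{aa}\ge\tfrac1{25},\qquad \beta_{aa}\beta_{bb}-\beta_{ab}\beta_{ba}\ge\tfrac1{25}\beta_{bb},\qquad \|\Pi\beta\|_{\rm op}\le\operatorname{tr}\beta,\qquad \|\beta\|_{\rm op}\le40\operatorname{tr}\beta.\tag{15}$$

Let $u$ be the $a$th column of $\beta$ and put $y=\Pi u$. Then $\pi_a\beta_{aa}=\langle y,Ju\rangle\ge\langle y,Ky\rangle\ge0$. Therefore
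$$1=(Ky)_a+(1-\pi_a)\beta_{aa}\le4\sqrt{\pi_a\beta_{aa}}+(1-\pi_a)\beta_{aa}.$$
This forces $\beta_{aa}\ge1/25$.

Deleting row and column $b$ from $J$ leaves a matrix of the same form. Its inverse exists and has $aa$ entry $\beta_{aa}-\beta_{ab}\beta_{ba}/\beta_{bb}$. The first bound, applied to this matrix, gives the second.

The matrix $J^\top\Pi=\Pi K\Pi+\Pi(I-\Pi)$ is symmetric and positive semidefinite, and so is $\Pi\beta=\beta^\top(J^\top\Pi)\beta$. Its trace is at most $\operatorname{tr}\beta$, which gives the third bound. The fourth follows from $\beta=I+(I-K)\Pi\beta$.

*Step 2: dependence on $T$.* Use Appendix A with $Q=\mathbb P$ and a ridge parameter $\tau\in[0,1]$. Co-coercivity and (6) give
$$\|w\|^2/2\le-\langle w,a\rangle\le2\|w\|\|e\| .$$
So $\|w\|\le4\|e\|$, and (6) yields $\|T'-T\|\lesssim\|M'-M\|$. Thus $T$ is a Lipschitz function of $M$ on the set of matrices $M$ that occur. Singular matrices form a null set, and Lipschitz maps between spaces of equal dimension preserve null sets. Hence $\gamma>0$ for almost every $T$.

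Now let $\tau>0$, so that the minimizer is unique. Strong convexity and (9) give $2\tau\|a\|^2\le\|e\|\|T'-T\|$. By (3) and $\|w\|\le2\|a\|$, we have $\|e\|\lesssim\|a\|+\|T'-T\|$. It follows that $A$, $W$ and $M$ are Lipschitz functions of $T$, with a constant depending on $\tau$.

Consider a point where $M(T)$ is differentiable and nonsingular, as it is almost everywhere. Use the orthonormal basis of symmetric matrices built from eigenvectors of $M$. In this basis, the derivative of a matrix function at $M$ is diagonal, and its entries are the divided differences of the scalar function (Bhatia 1997, Chapter V). In particular, the derivative $\Pi$ of $M\mapsto M_+$ has entries $1$, $m_i/(m_i+|m_j|)$ and $0$ on the $++$, $+-$ and $--$ blocks.

Equation (8) with $g=0$ gives $J\,\nabla M=-I$, where $J=K\Pi+I-\Pi$. So $J$ is invertible and $\nabla M=-\beta$.

Direct substitution gives $\langle\Pi E',JE\rangle=q(\Pi E',\Pi E)$. Therefore $\Pi\beta$, restricted to $\mathcal T$, is the inverse of the operator representing $q$. By (15),
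$$\kappa\le25\operatorname{tr}\beta.\tag{16}$$

*Step 3: integration by parts.* Keep $\tau>0$. Let $\omega$ be the density of $T$ in fixed orthonormal coordinates. It is $C^2$ with compact support in the admissible set, and
$$\int\|\nabla\omega\|\lesssim\varepsilon^{-1},\qquad \int\|\nabla^2\omega\|\lesssim\varepsilon^{-2}.$$
For every Lipschitz $\chi$ with compact support in that set,
$$\int\chi\operatorname{tr}\beta=-\int\chi\operatorname{div}M=\int\langle\nabla\chi,M\rangle\lesssim\int\|\nabla\chi\| .$$
Choosing $\chi=\omega$ and $\chi=\|\nabla\omega\|$ gives
$$\mathbb E\operatorname{tr}\beta\lesssim\varepsilon^{-1},\qquad \int\|\nabla\omega\|\operatorname{tr}\beta\lesssim\varepsilon^{-2}.\tag{17}$$
With (16), this settles the case $t>1$.

For $t\le1$, let $\phi(T)=\arctan(M(T)/t)$, a matrix function. It is Lipschitz and $\|\phi\|\lesssim1$. Its derivative is $-\Psi\beta$, where $\Psi$ is diagonal in the same basis as $\Pi$, has nonnegative entries, and satisfies
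$$\operatorname{tr}\Psi\ge\mathbf 1\{\gamma<t\}/(2t).$$
Integration by parts gives $\mathbb E\operatorname{tr}(\Psi\beta)\lesssim\varepsilon^{-1}$. Since $\operatorname{tr}(\Psi\beta)\ge\operatorname{tr}\Psi/25$, the first assertion follows for $\tau>0$.

For the second we use the divergence structure of $2\times2$ minors, familiar from elasticity (Ball 1977):
$$\operatorname{div}\phi\,\operatorname{div}M-\operatorname{tr}(\nabla\phi\,\nabla M)=\operatorname{div}\big(\phi\operatorname{div}M-(\nabla M)\phi\big).$$
This holds for smooth maps, and in the sense of distributions for Lipschitz maps by mollification. The left side equals
$$\Xi=\sum_a\Psi_{aa}\sum_{b\ne a}(\beta_{aa}\beta_{bb}-\beta_{ab}\beta_{ba}).$$
Testing against $\omega$ and using (15) and (17),
$$\mathbb E\,\Xi\lesssim\int\|\nabla\omega\|\,\|\beta\|_{\rm op}\lesssim\varepsilon^{-2}.$$
The second bound in (15) gives $\operatorname{tr}\Psi\cdot\operatorname{tr}\beta\le\operatorname{tr}(\Psi\beta)+25\,\Xi$. With (16), we conclude that $\mathbb E[\kappa\mathbf 1\{\gamma<t\}]\lesssim t/\varepsilon^2$. None of the constants in this step depends on $\tau$.

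*Step 4: removing the ridge.* Let $\tau\downarrow0$ along a sequence. For each $T$, the ridge minimizers converge in norm to the minimizer of least norm, by the standard convergence of Tikhonov regularization. Then $W$, $H$, $M$ and $K$ converge as well, by (2) and (3).

For almost every $T$ the limit $M$ is nonsingular, by Step 2. At such $T$ its positive and negative spectral projections converge, and so do $\mathcal T$ and $q$. Thus $\gamma$ and $1/\kappa$ converge. Fatou's lemma transfers both bounds to $\tau=0$. Taking $t=2$ shows that $\kappa<\infty$ almost surely. ∎

**Completion of the proof.** Let $s=\min\{1,\Lambda\log n/\sqrt n\}$, with the constant from Theorem 2. Since $\kappa\ge1$, we have $\Delta\le\kappa s/\max\{\gamma,s\}$. Lemma 3 gives
$$\mathbb E\Delta\le s\Big(\mathbb E\kappa+\int_s^1\mathbb E[\kappa\mathbf 1\{\gamma<t\}]\,\frac{dt}{t^2}\Big)\lesssim\frac{s\log(e/s)}{\varepsilon^2}\lesssim\frac{\log^2n}{\varepsilon^2\sqrt n}.$$
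Under the additional hypothesis, (5) gives $\kappa\lesssim1/h$. The same computation, now with the bound on $\Pr(\gamma<t)$, gives $\mathbb E\Delta\lesssim\log^2n/(h\varepsilon\sqrt n)$.

Given $S$, Theorem 2 yields $\mathbb E\,d_L(F_{Bn},F_n)\le3\Delta$, which proves part 1. A law within Lévy distance $\Delta$ of $N(0,\sigma^2)$ is within Kolmogorov distance $\Delta(1+1/\sigma)$ of it. This proves part 2.

For part 3 we show that, given $S$, the coverage is at least $1-\alpha-5\Delta/\rho$. This is trivial unless $\rho\ge5\Delta$, so assume that. Let $z_0$ be $\sigma(x)$ times the standard normal quantile of order $1-\alpha/2-\Delta$. Outside probability $\Delta$, the $1-\alpha/2$ quantile of $F_{Bn}$ is at least $z_0-\Delta$, and its $\alpha/2$ quantile is at most $-z_0+\Delta$. A miss then requires
$$\sqrt n\,|f_{\mathbb P_n}(x)-f_{\mathbb P}(x)|>z_0-\Delta+\rho .$$
By the bound on $F_n$, this has probability at most $\alpha+4\Delta$. Averaging over $S$ finishes the proof. ∎

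## Appendix D. Proof of Theorem 3

Identifiability makes $R_{\mathbb P}$ strictly convex and $H$ injective. In particular the minimizer is unique. The covariance of $\xi$ is also injective, because
$$\operatorname{Var}\langle G,\xi\rangle\ge\mathbb E\big[\operatorname{Var}(Y\mid X)\langle G,Z(X)\rangle^2\big].$$

**The case $\gamma>0$.** Regularity follows from (5). For $G=Z(x)$ with $GD\ne0$,
$$\langle G,\mathcal LG\rangle=-\tfrac12q(e_1)-\big\langle\mathcal D^{1/2}G,(I+\mathcal D^{1/2}H\mathcal D^{1/2})^{-1}\mathcal D^{1/2}G\big\rangle<0 .$$
So $\mathcal L^*Z(x)\ne0$, and $\sigma(x)>0$.

**The case $\gamma=0$.** *Step 1: the linearized equation.* The map $M\mapsto M_+$ is Lipschitz and directionally differentiable (Sun and Sun 2002). Denote its directional derivative by $\Pi[N]$, and set $J[N]=K\Pi[N]+N-\Pi[N]$. Differentiating $M_-M_+=0$ gives
$$M_-\Pi[N]=(N-\Pi[N])M_+.\tag{18}$$

For two directions $N_1,N_2$, put
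$$\bar e=\Pi[N_1]-\Pi[N_2],\qquad \bar v=N_1-N_2-\bar e,\qquad b=J[N_1]-J[N_2]=K\bar e+\bar v .$$
Firm nonexpansiveness of the projection $M\mapsto M_+$ gives $\langle\bar e,\bar v\rangle\ge0$. So $\langle\bar e,K\bar e\rangle\le\|\bar e\|\|b\|$ and $\|\bar v\|\le\|b\|+4\langle\bar e,K\bar e\rangle^{1/2}$.

By (18), $T\bar e=W^\top W\bar e+\bar vM_+$. Also $\|W\bar e\|^2\le\langle\bar e,K\bar e\rangle/c'$ by Appendix A. Together these give $\|\bar e\|+\|\bar v\|=O(\|b\|)$, with a constant depending on $\mathbb P$.

Thus $J$ is injective with closed range. By invariance of domain it is a bijection, and its inverse is Lipschitz and positively homogeneous. Let $V^*$ be the adjoint of $E\mapsto V_E$, and define
$$N(g)=J^{-1}[-2V^*g],\qquad \varphi(g)=V_{\Pi[N(g)]}-(I+\mathcal DH)^{-1}\mathcal Dg .$$

*Step 2: expansion of the minimizer.* Let $\delta=\|g\|+\|\nabla^2R_Q(A)-H\|_{\rm op}\to0$. By (9), the quantity $s^2$ of Lemma 2 is $O(\delta)$. Hence $w\to0$ and $\langle a,Ha\rangle\to0$.

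Since $We=a-wD'$ lies in a fixed finite-dimensional space on which $H$ is positive definite, $We\to0$. So $a\to0$, and $N=M'-M\to0$ by (2) and (3).

Now $r=o(\|a\|)$ and $e=\Pi[N]+o(\|N\|)$. Equations (6) and (7) show that $a$ and $w$ are $O(\delta+\|N\|)$. So (8) becomes $J[N]=-2V^*g+o(\delta+\|N\|)$. By Step 1, $N=N(g)+o(\delta)$, and (7) yields
$$A'-A=\varphi(g)+o(\delta).\tag{19}$$

*Step 3: consistency forces symmetry.* Put $\varphi_x=\langle Z(x),\varphi(\cdot)\rangle$, and let $\Gamma_x(g)$ be the law of $\varphi_x(g+\mathbb G)-\varphi_x(g)$. For $Q=\mathbb P_n$ and $Q=\mathbb P_n^B$ we have $\delta=O_P(n^{-1/2})$. By (19), the Lipschitz property of $\varphi$ and the bootstrap central limit theorem,
$$F_n\to\Gamma_x(0),\qquad d_L\big(F_{Bn},\Gamma_x(\sqrt n\,\mathbb P_n\xi)\big)\to0\ \text{ in probability}.$$
Therefore $\mathbb E\,d_L(F_{Bn},F_n)\to\mathbb E\,d_L(\Gamma_x(\mathbb G),\Gamma_x(0))$.

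Suppose this limit is zero. Since $\mathbb G$ has full support and $\Gamma_x$ is continuous, $\Gamma_x$ is constant. Taking means,
$$\varphi_x(g)=\mathbb E\varphi_x(g+\mathbb G)-\mathbb E\varphi_x(\mathbb G).$$
By the Cameron–Martin formula, the right side is differentiable at zero along every Cameron–Martin direction. Positive homogeneity then gives $\varphi_x(-g)=-\varphi_x(g)$ for these directions. They are dense, so $\varphi_x$ is odd.

*Step 4: $\varphi$ is not odd.* Take a unit vector $u\in\ker M$ and put $E_0=uu^\top$. Then $\Pi[E_0]=E_0$ and $\Pi[-E_0]=0$. For $g=-H(WE_0)$ we have $-2V^*g=KE_0=J[E_0]$, so $N(g)=E_0$.

Let $N_1=N(-g)$, $\bar e=E_0+\Pi[N_1]$ and $\bar v=N_1-\Pi[N_1]$. Then
$$\varphi(g)+\varphi(-g)=V_{\bar e},\qquad K\bar e+\bar v=0,\qquad T\bar e=W^\top W\bar e+\bar vM_+ .$$
If $V_{\bar e}=0$, these identities give in turn $W\bar e=0$, $\bar v=0$ and $\bar e=0$. Then $N_1=\Pi[N_1]=-E_0$, which contradicts $\Pi[-E_0]=0$.

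So $V_{\bar e}\ne0$. By identifiability, $\langle Z(x),V_{\bar e}\rangle\ne0$ on a set of positive probability. On this set $\varphi_x$ is not odd, and the limit in Step 3 is positive. ∎

## Appendix E. Proof of Theorem 4

The fit depends only on $S$ and the label frequency $\theta$. Put $\theta(S)=p(\mu\sqrt S)+\lambda\sqrt S$. Just above $\theta(S)$, the fit solves $p(A)+\lambda\sqrt S=\theta$. Just below, it solves $p(A)+\lambda A/\mu=\theta$ if $\mu>0$, and it equals zero if $\mu=0$. As $(S,\theta)\to(1,\theta(1))$, the slopes of these two branches tend to
$$a_+=\frac1{p'(\mu)}\quad\text{and}\quad a_-=\frac1{p'(\mu)+\lambda/\mu},$$
where $a_-=0$ if $\mu=0$. In particular $a_+>a_-$.

Consider the two label distributions with means $\theta_\pm=\theta(1)\pm k/\sqrt n$. If $|S-1|\le n^{-1/2}$, then $|\theta(S)-\theta(1)|\le C/\sqrt n$, with $C$ depending only on $\lambda,\mu$. For $k>C$, Chebyshev's inequality shows that the empirical frequency lies on the same side of $\theta(S)$ as $\theta_\pm$, except with probability at most $(k-C)^{-2}$.

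By the central limit theorem, the corresponding laws $F_n^\pm$ are therefore within Lévy distance $(k-C)^{-2}+o(1)$ of $N\big(0,a_\pm^2\,\theta(1)(1-\theta(1))\big)$, uniformly over these $S$. Fix $k$ so large that $d_L(F_n^+,F_n^-)\ge c_1>0$ for all large $n$.

The squared Hellinger distance between the two label distributions is $O(k^2/n)$. So the laws of the two samples have total variation distance at most $1-c_2$, for some $c_2>0$. By the triangle inequality, for each such $S$,
$$\mathbb E_+\,d_L(\widetilde F,F_n^+)+\mathbb E_-\,d_L(\widetilde F,F_n^-)\ge c_1c_2 .$$
Finally, $\Pr(|S-1|\le n^{-1/2})\ge c_3\min\{1,1/(\varepsilon\sqrt n)\}$ for an absolute $c_3>0$. Averaging over $S$ proves the theorem. ∎
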